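# How Much Bandwidth Is Deadline Information Worth in Cellular Downlink Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station serves divisible jobs with hard deadlines and concave rewards over time-varying convex rate regions. It knows neither future arrivals nor future channels. We ask by what factor its bandwidth must grow to guarantee, on every input, a $1-\varepsilon$ fraction of the reward of a prescient scheduler. For deadline-oblivious algorithms the answer is $(1+o(1))/(2\varepsilon)$. We determine the answer for algorithms that may use deadlines. Suppose that the number of users is arbitrary, and that in each slot all users can simultaneously receive a $1/\kappa$ fraction of their peak rates. As $\varepsilon\to0$, uniformly in $\kappa\ge1$, the optimal factor is
$$(1+o(1))\,\kappa\Big[(1+\kappa\varepsilon)\ln\Big(1+\frac1{\kappa\varepsilon}\Big)-1\Big].$$
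A deterministic algorithm attains this factor, and randomization cannot improve it. Deadline-oblivious scheduling is therefore asymptotically optimal exactly when $\kappa\varepsilon\to\infty$, and it needs exponentially more bandwidth when $\kappa$ is fixed. For exactly $N$ users, we determine the optimal loss within a constant factor at every bandwidth factor $s\ge1$. Without extra bandwidth, the best guaranteed fraction is $1-1/e+\Theta(1/N)$. Finally, for bounded traffic, we extend the algorithm's guarantee to timely-throughput targets, without requiring the system to empty between frames.

## I. Introduction

Interactive video, cloud gaming and virtual reality generate data that is useless after a deadline, although partial delivery before the deadline has value. ElAzzouni, Ekici and Shroff [1] modeled such traffic as jobs with concave rewards, served by a Base Station (BS) whose convex rate region changes arbitrarily over time. They gave an algorithm that never looks at deadlines and is about $3.6$-competitive when one slot carries a small part of any job.

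A constant competitive ratio does not say whether ignoring deadlines is a good decision. For that, one must know what the best deadline-aware algorithm can do. Moreover, real-time services tolerate only small losses, and operators provision spare capacity to achieve them. This leads to the question: **how much bandwidth does an online scheduler need to lose at most an $\varepsilon$ fraction of the optimal reward, with and without deadline information?**

The answer depends on the *contention* $\kappa$ of the rate regions. This is at most the number of users $N$, and it equals $N/M$ when the BS can serve any $M$ users at a time at their peak rates. All the results below concern divisible jobs with concave rewards, and the first three are worst-case results.

1. We give a deterministic algorithm, Layered Earliest Deadline First (LEDF), for arbitrary compact, convex, downward-closed rate regions. It requires no assumption on job sizes (Theorem IV.2).
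2. When the number of users is unrestricted, we prove that the bandwidth used by LEDF is optimal up to a factor $1+o(1)$ as $\varepsilon\to0$, uniformly in $\kappa$ (Theorem III.3). For example, when $\kappa=4$ and $\varepsilon=10^{-3}$, a bandwidth factor of $19$ suffices. Every deadline-oblivious algorithm needs about $500$.
3. For exactly $N$ users and bandwidth factor $s\ge1$, we show that the optimal loss is $\Theta\big(1/(N(e^{s/N}-1))\big)$. For $1\le s\le N$, deadlines improve the guaranteed fraction by $\Theta(1/N)$ (Theorem III.4).
4. For bounded traffic, we show that the guarantee of LEDF holds simultaneously for the reward and for per-user timely-throughput targets that a prescient schedule can sustain (Theorem VI.2).

The deadline-oblivious problem is a form of online allocation. The ratio $e/(e-1)$ is optimal for online matching and ad allocation [2], [3], [4], and it extends to concave rewards and general allocation sets [5], [6], [7]. Thus our baseline, Theorem III.2, is known for $s=1$ and is a routine extension otherwise. We take from this literature the idea of lowering a job's bid as it is served. Buchbinder, Jain and Naor [4] obtained the fraction $1-(1-1/d)^d$ when each item has at most $d$ bidders. That result does not apply here, since one user may hold arbitrarily many jobs.

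For one constant-rate link with known deadlines, Chin and Fung [8] proved an upper bound of $e/(e-1)$ and a lower bound of $5/4$. The same bounds hold for randomized packet scheduling [9], and [10] still lists them as the best known. We know of no published ratio below $e/(e-1)$ in our model, even for one user. The idea of applying Earliest Deadline First (EDF) at many weight thresholds is due to [8], [9]. LEDF applies it to bids rather than weights, and only virtually.

Comparison with a slower offline scheduler is the resource augmentation framework of [11]. For unit packets on one constant-rate link, Jeżabek [12] obtained a loss that is exponentially small in the speed. A single link with uncertain future service is studied in [13], [14]. Tsanikidis and Ghaderi [15] give constant efficiency ratios for packet traffic on interfering links with Markovian fading.

## II. System Model

Time is slotted, $t=1,\dots,T$. Job $j$ is a tuple $(a_j,d_j,Y_j,f_j,U_j)$, consisting of its arrival slot, deadline, size, reward function and user $U_j\in\{1,\dots,N\}$. It is *active* in slots $a_j,\dots,d_j$. The function $f_j:[0,Y_j]\to\mathbb R_+$ is continuous, concave and nondecreasing, with $f_j(0)=0$.

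At the start of slot $t$, the BS learns the new jobs and the rate region $\mathbf R[t]\subseteq\mathbb R_+^N$. The region is compact, convex and downward closed, and it contains $0$. A user's rate may be divided freely among its active jobs. Define the *peak rates* and the support function by
$$r_n[t]=\max_{\mathbf x\in\mathbf R[t]}x_n,\qquad \sigma_t(\boldsymbol\alpha)=\max_{\mathbf x\in\mathbf R[t]}\langle\boldsymbol\alpha,\mathbf x\rangle .$$

**Definition II.1 (Contention).** An input has contention at most $\kappa\ge1$ if $(r_1[t],\dots,r_N[t])/\kappa\in\mathbf R[t]$ for every $t$.

By convexity, every input with $N$ users has contention at most $N$. Contention at most $\kappa$ implies
$$\sum_n\alpha_nr_n[t]\le\kappa\,\sigma_t(\boldsymbol\alpha)\qquad\text{for all }\boldsymbol\alpha\ge0. \tag{1}$$

A general online algorithm learns $d_j$ when job $j$ arrives. A *deadline-oblivious* algorithm learns only which jobs are currently active, as in [1].

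## III. Problem Formulation

Let $x_{tj}\ge0$ be the service given to job $j$ in slot $t$, with $x_{tj}=0$ when $j$ is inactive. The prescient optimum is
$$P^*=\max\ \sum_jf_j\Big(\sum_tx_{tj}\Big)\quad\text{subject to}\quad\sum_tx_{tj}\le Y_j,\qquad\Big(\sum_{j:U_j=n}x_{tj}\Big)_{n}\in\mathbf R[t].$$
An online algorithm with *bandwidth factor* $s>0$ uses the regions $s\mathbf R[t]$ instead. We write $P$ for its reward.

**Definition III.1 (Loss).** An algorithm has loss at most $\varepsilon$ on a class of inputs if $\mathbb E P\ge(1-\varepsilon)P^*$ for every input in the class.

Let $\ell(\kappa,s)$ be the infimum of the loss over all online algorithms, possibly randomized, on inputs with contention at most $\kappa$ and any number of users. Let $\ell_N(s)$ be the corresponding quantity for all inputs with $N$ users. Both are nonincreasing in $s$. The optimal bandwidth factor is
$$s^*(\kappa,\varepsilon)=\inf\{s:\ell(\kappa,s)\le\varepsilon\}.$$

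We will use the two functions
$$\lambda(a)=1-\frac{1-e^{-a}}a,\qquad S(\kappa,\varepsilon)=\kappa\Big[(1+\kappa\varepsilon)\ln\Big(1+\frac1{\kappa\varepsilon}\Big)-1\Big].$$
Note that $a/2-a^2/6\le\lambda(a)\le a/2$.

**Theorem III.2 (Baseline).** On each of the classes above, the optimal loss of a deadline-oblivious algorithm is $\lambda(1/s)$. Its optimal bandwidth factor is therefore $(1+o(1))/(2\varepsilon)$ as $\varepsilon\to0$.

**Theorem III.3 (Main Theorem).** As $\varepsilon\to0$,
$$\sup_{\kappa\ge1}\left|\frac{s^*(\kappa,\varepsilon)}{S(\kappa,\varepsilon)}-1\right|\longrightarrow0 .$$
Moreover, for all $\kappa\ge1$ and $\varepsilon\in(0,1)$, a deterministic algorithm has loss at most $\varepsilon$ with
$$s=\big(1+2\varepsilon+\varepsilon\ln(1+1/\varepsilon)\big)\,S(\kappa,\varepsilon). \tag{2}$$

To compare the two theorems, write $S(\kappa,\varepsilon)=\kappa\int_0^1\ln(1+z/(\kappa\varepsilon))\,dz$. The ratio $2\varepsilon S$ depends only on $\kappa\varepsilon$, is less than $1$, and tends to $1$ exactly when $\kappa\varepsilon\to\infty$. When $\kappa\varepsilon\to0$, we have $S\sim\kappa\ln(1/(\kappa\varepsilon))$.

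**Theorem III.4 (A fixed number of users).** For all $N\ge1$ and $s\ge1$,
$$\frac1{30\,N(e^{s/N}-1)}\le\ell_N(s)\le\frac1{N(e^{s/N}-1)}. \tag{3}$$
If also $s\le N$, then
$$\frac1{16N}\le\lambda(1/s)-\ell_N(s)\le\frac1N. \tag{4}$$

Section IV proves the upper bounds on the loss in these three theorems. Section V proves the lower bounds.

## IV. Layered EDF (LEDF) Algorithm

### A. Algorithm

A standard primal-dual scheduler lowers the bids of a user's jobs until none exceeds the user's price. Deadline information lets us do less work. For each level $\theta$, regard the data bidding above $\theta$ as a queue. The prescient scheduler cannot serve this queue faster than the user's peak rate. Hence, to keep up with it, we only need to remove that much data from the queue, in EDF order. Removing data from a queue only requires lowering its bid, which costs much less than transmitting it in full.

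**Points and bids.** Represent job $j$ by an interval $(0,Y_j)$. A point $u$ of this interval has *weight* $w(u)$, the right derivative of $f_j$ at $u$. Points of weight zero are ignored. The points of a user are totally ordered by deadline, then by job index, then by position. We denote this order by $\preceq$ and Lebesgue measure by $|\cdot|$.

Each point has a *bid* $v(u)$. It starts at $w(u)$, never increases, and stays fixed after the job expires.

The algorithm has one parameter, a continuous *profile* $\varphi:[0,1]\to\mathbb R_+$. Put $\gamma=1+\int_0^1\varphi$ and
$$y(u)=\frac1\gamma\int_{v(u)/w(u)}^1(1+\varphi(z))\,dz\in[0,1]. \tag{5}$$
The algorithm keeps the total service of each job equal to the integral of $y$ over that job's interval. The points serve only for bookkeeping, and the job's data is sent in its natural order.

**Layers.** Fix a slot $t$ and a user $n$. *Layer $\theta$* is the set of active points of the user with $v(u)>\theta$. Its *head* $G_n(\theta)$ consists of the points $u$ of the layer whose predecessors in the layer have measure at most $r_n[t]$. In particular, $|G_n(\theta)|\le r_n[t]$.

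For an active point $u$, let
$$m(u)=\min\big\{\theta\ge0:\ |\{u'\preceq u:\ u'\text{ active},\ v(u')>\theta\}|\le r_n[t]\big\}.$$
The minimum exists because the measure is nonincreasing and right-continuous in $\theta$. We have $u\in G_n(\theta)$ if and only if $m(u)\le\theta<v(u)$.

Given a price $\alpha_n\ge0$, the algorithm updates all active bids simultaneously:
$$v(u)\leftarrow\min\{v(u),\max\{m(u),\alpha_n\}\}. \tag{6}$$
This removes exactly the head from every layer $\theta\ge\alpha_n$, and leaves the lower layers unchanged. By (5), the update requires the rate
$$X_n(\alpha_n)=\int_{\alpha_n}^\infty\!\int_{G_n(\theta)}\frac{1+\varphi(\theta/w(u))}{\gamma\,w(u)}\,du\,d\theta . \tag{7}$$

> **Algorithm 1: LEDF.** In each slot $t$:
>
> 1. Set $v=w$ on the new jobs and observe $\mathbf R[t]$. Skip all users with $r_n[t]=0$, setting their prices and rates to zero.
> 2. Choose prices $\boldsymbol\alpha_t\ge0$ that minimize
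> $$s\,\sigma_t(\boldsymbol\alpha)+\sum_n\int_{\alpha_n}^\infty X_n(\theta)\,d\theta .$$
> 3. Update the bids by (6), and give each job the additional service required by (5).

Step 2 is a convex program in at most $N$ variables. For piecewise linear rewards, the bids remain step functions, so the state has a finite description.

### B. Analysis

**Lemma IV.1 (Feasibility).** The prices in step 2 exist. The vector $\mathbf X=(X_n(\alpha_{tn}))_n$ satisfies
$$\mathbf X\in s\mathbf R[t],\qquad\langle\boldsymbol\alpha_t,\mathbf X\rangle=s\,\sigma_t(\boldsymbol\alpha_t).$$
No job receives more than its size.

*Proof.* Each $X_n$ is bounded, continuous and nonincreasing. It is also integrable. Indeed, $\theta<w(u)$ on $G_n(\theta)$, so Fubini's theorem gives $\int_0^\infty X_n\le(1+\max\varphi)\int w<\infty$.

The objective is therefore finite, continuous and convex. It is at least $s\max_n\alpha_nr_n[t]$, so it attains its minimum. The optimality conditions give a vector $\mathbf x\in s\mathbf R[t]$ with $\langle\boldsymbol\alpha_t,\mathbf x\rangle=s\sigma_t(\boldsymbol\alpha_t)$ and $x_n\ge X_n(\alpha_{tn})$, with equality whenever $\alpha_{tn}>0$. The two displayed claims follow, since the region is downward closed. The last claim follows from $y\le1$. ∎

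**Theorem IV.2 (Key Theorem).** Suppose that a number $A\ge0$ and an integrable function $\beta:[1,\infty)\to\mathbb R_+$ satisfy
$$\varphi(z)+\beta(\tau)\ge\frac{A\,z\,(1+\varphi(z))}{\gamma\,\tau}\qquad\text{for all }z\in[0,1],\ \tau\ge1, \tag{8}$$
$$As\ge1+\kappa B,\qquad\text{where }B=\int_1^\infty\beta. \tag{9}$$
Then LEDF achieves $P^*\le\gamma P$ on every input with contention at most $\kappa$.

The proof uses three lemmas. Let $v_T$ denote the final bids. Define the total fall in bids and the *surplus* of slot $t$ by
$$F=\int\big(w(u)-v_T(u)\big)\,du,\qquad W_t=\sum_n\int_{\alpha_{tn}}^\infty\!\int_{G_n(\theta)}\varphi(\theta/w(u))\,du\,d\theta .$$
The first integral runs over all jobs, and the heads in the second are those of slot $t$.

**Lemma IV.3.** $\gamma P\ge F+\sum_tW_t$.

*Proof.* Within a job, $w$ is nonincreasing and $0\le y\le1$. Hence $f_j(\int y)\ge\int wy$. At the end of the horizon, (5) gives
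$$\gamma\,w(u)y(u)=w(u)-v_T(u)+\int_{v_T(u)}^{w(u)}\varphi(\theta/w(u))\,d\theta .$$
For each $\theta\in[v_T(u),w(u))$, the point $u$ is removed from layer $\theta$ in exactly one slot. Integrating over $u$ proves the lemma. ∎

The next lemma takes the place of weak duality. It is the only step that uses deadlines.

**Lemma IV.4.** $P^*\le F+\sum_t\sigma_t(\boldsymbol\alpha_t)$.

*Proof.* We first recall that, for one queue of divisible jobs with arbitrary slot capacities, work-conserving EDF maximizes the total amount served. Suppose that an optimal schedule gives job $j$ less than EDF does in the first slot. Then it either leaves capacity idle, or gives more than EDF does to a job $j'$ with $d_{j'}\ge d_j$. Move that capacity to $j$, up to the EDF amount. If $j$ now exceeds its size, remove the excess from its later service, and give that later capacity to $j'$ if there is such a job. The total does not decrease. Finitely many exchanges make the first slot agree with EDF, and induction on the slots proves the claim.

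Now fix a user $n$ and a level $\theta>0$. Let $Y_j^\theta$ be the measure of the points of job $j$ with weight above $\theta$. Layer $\theta$ is precisely an EDF queue with job sizes $Y_j^\theta$. Its capacity is $r_n[t]$ when $\alpha_{tn}\le\theta$, and zero otherwise. The total amount it serves is
$$E_n(\theta)=|\{u\text{ of user }n:\ v_T(u)\le\theta<w(u)\}|.$$

Let the prescient schedule give total service $Z_j$ to job $j$, and rate $x^*_{tn}\le r_n[t]$ to user $n$ in slot $t$. Reduce each job's service to $\min\{Z_j,Y_j^\theta\}$, and delete all service in slots with $\alpha_{tn}>\theta$. What remains is feasible for the queue above. By the optimality of EDF,
$$\sum_{j:U_j=n}\min\{Z_j,Y_j^\theta\}\le E_n(\theta)+\sum_tx^*_{tn}\,\mathbf 1\{\theta<\alpha_{tn}\}.$$
Integrate over $\theta$ and sum over $n$. Since $f_j(Z_j)=\int_0^\infty\min\{Z_j,Y_j^\theta\}\,d\theta$, we obtain $P^*\le F+\sum_t\langle\boldsymbol\alpha_t,\mathbf x_t^*\rangle$. Each inner product is at most $\sigma_t(\boldsymbol\alpha_t)$. ∎

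**Lemma IV.5.** Under the hypotheses of Theorem IV.2, $W_t\ge\sigma_t(\boldsymbol\alpha_t)$ in every slot.

*Proof.* Consider a user with $\alpha=\alpha_{tn}>0$. For $\theta\ge\alpha$ and $u\in G_n(\theta)$, apply (8) with $z=\theta/w(u)$ and $\tau=\theta/\alpha$:
$$\varphi(\theta/w(u))\ge A\alpha\,\frac{1+\varphi(\theta/w(u))}{\gamma\,w(u)}-\beta(\theta/\alpha).$$
Integrate, using (7) and $|G_n(\theta)|\le r_n[t]$. The user's contribution to $W_t$ is at least $A\alpha X_n(\alpha)-B\alpha r_n[t]$. This also holds trivially when $\alpha=0$. Summing over users and applying Lemma IV.1, (1) and (9) gives
$$W_t\ge(As-\kappa B)\,\sigma_t(\boldsymbol\alpha_t)\ge\sigma_t(\boldsymbol\alpha_t).\qquad∎$$

*Proof of Theorem IV.2.* The three lemmas give
$$P^*\le F+\sum_t\sigma_t(\boldsymbol\alpha_t)\le F+\sum_tW_t\le\gamma P.\qquad∎$$

### C. Choice of the Profile

A logarithmic profile gives the upper bound in the Main Theorem.

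**Corollary IV.6.** With a suitable profile and the bandwidth factor (2), LEDF satisfies $P^*\le(1+\varepsilon)P$ on every input with contention at most $\kappa$.

*Proof.* Set
$$C=\frac1{\kappa\varepsilon},\qquad\Omega=1+C,\qquad\Delta=C-\ln\Omega,\qquad b=\frac1{\kappa\Delta},$$
and choose
$$\varphi(z)=b\ln\frac{\Omega}{\Omega-Cz},\qquad\beta(\tau)=b\Big(\frac\Omega\tau-1-\ln\frac\Omega\tau\Big)\mathbf 1\{\tau\le\Omega\}.$$
Direct integration gives $\int_0^1\varphi=b\Delta/C=\varepsilon$ and $B=b(\Omega\ln\Omega-C-\Delta)$. Thus $\gamma=1+\varepsilon$, and
$$1+\kappa B=\kappa b(\Omega\ln\Omega-C)=bC\,S(\kappa,\varepsilon).$$

For $\tau\le\Omega$, the inequality $-\ln x\ge1-x$ gives
$$\varphi(z)+\beta(\tau)=b\Big(\frac\Omega\tau-1-\ln\frac{\Omega-Cz}{\tau}\Big)\ge\frac{bCz}{\tau}.$$
The same lower bound for $\tau>\Omega$ follows from the case $\tau=\Omega$. Hence (8) holds with $A=bC/(1+\varphi(1))$, and (9) holds whenever $s\ge(1+\varphi(1))S(\kappa,\varepsilon)$.

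Finally, $\Delta\ge\frac12\ln^2\Omega$ and $\Omega\le1+1/\varepsilon$, so
$$\varphi(1)=\varepsilon\Big(\ln\Omega+\frac{\ln^2\Omega}{\Delta}\Big)\le\varepsilon\big(\ln(1+1/\varepsilon)+2\big).\qquad∎$$

A rational profile is more convenient when $s$ is small. Let $\psi(x)=x/(e^x-1)$, with $\psi(0)=1$. This function is convex and decreasing, $\psi(x)\ge1-x/2$, and $e^x\psi(x)$ is increasing.

**Corollary IV.7.** There is an $a\in(0,1/s)$ such that $as=\psi(cs/\kappa)$, where $c=\psi(a)$. With a suitable profile, LEDF has loss at most $\lambda(a)$ on inputs with contention at most $\kappa$.

*Proof.* The intermediate value theorem gives $a$. Put $\gamma=a+c=a/(1-e^{-a})$ and $\varphi(z)=az/(\gamma-az)$. Since $\gamma/c=e^a$, we have $\int_0^1(1+\varphi)=\gamma$, as required.

Write $\zeta=z/(\gamma-az)\in[0,1/c]$. Condition (8) becomes $a\zeta+\beta(\tau)\ge A\zeta/\tau$. It holds with
$$A=ae^{cs/\kappa},\qquad\beta(\tau)=\frac{(A/\tau-a)^+}{c}.$$
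Then $B=(A\ln(A/a)-A+a)/c$, and so
$$As-\kappa B=\frac{\kappa(A-a)}c=\frac{as}{\psi(cs/\kappa)}=1 .$$
By Theorem IV.2, the loss is at most $1-1/\gamma=\lambda(a)$. ∎

At $s=1$, the resulting competitive ratio $\gamma$ is $\ln4\approx1.386$ for one user and about $1.484$ for two. It is below $e/(e-1)\approx1.582$ for every finite number of users.

*Upper bounds on the loss in Theorem III.4.* Apply Corollary IV.7 with $\kappa=N$, and put $x=s/N$. Since $(1-c)x\le as/(2N)\le1/2$,
$$as=\psi(cx)\le e^{(1-c)x}\psi(x)\le\sqrt e\,\psi(x).$$
Thus $\ell_N(s)\le a/2\le\psi(x)/s$, which is the upper bound in (3).

If $1\le s\le N$, then $c\ge\psi(1)$ and $cx\le1$. By convexity of $\psi$,
$$\frac1s-a=\frac{1-\psi(cx)}s\ge\frac{(1-\psi(1))\,\psi(1)}N .$$
On $[0,1]$ we have $\lambda'(q)=\int_0^1ze^{-qz}dz\ge1-2/e$. Since $(1-2/e)(1-\psi(1))\psi(1)>0.064>1/16$, the left inequality in (4) follows. ∎

*Upper bound in Theorem III.2.* Run Algorithm 1 with $m(u)=0$, so that every head is its whole layer. This version is deadline oblivious. Lemmas IV.1 and IV.3 are unchanged. Lemma IV.4 still holds, because the layers now have unlimited capacity in the slots where they are served.

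Use the rational profile with $a=1/s$, and take $A=a$ and $\beta=0$. Then (8) and (9) hold. When $\beta=0$, the proof of Lemma IV.5 uses neither the size of the heads nor the contention. The loss is therefore at most $\lambda(1/s)$. ∎

## V. Lower Bounds

We use random inputs. An algorithm with loss at most $\varepsilon$ satisfies $\mathbb E[P^*-P]\le\varepsilon\,\mathbb EP^*$ under every input distribution. All jobs in this section have unit size and linear rewards, and $H_k$ denotes the $k$th harmonic number.

### A. The Triangular Input

The first construction is the classical one from [2].

**Lemma V.1.** Every deadline-oblivious algorithm has loss at least $\lambda(1/s)$, even for one user with a constant channel. Also, $\ell_N(s)\ge\lambda(1/s)-1/N$.

*Proof.* Release $k$ jobs of weight $1$ in slot $1$. Every slot has total capacity $1$. After each slot, a uniformly random remaining job becomes unavailable. For the first claim, all jobs belong to one user, and a job becomes unavailable by expiring. For the second, $k=N$, each job has its own user and deadline $N$, and a job becomes unavailable when its channel turns off. In both cases $P^*=k$.

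In slot $t$, given everything the algorithm has seen, the departure order of the $k-t+1$ remaining jobs is uniform. Hence the expected service of the $i$th job to depart is at most
$$\min\Big\{1,\sum_{t\le i}\frac{s}{k-t+1}\Big\}\le1-h(i/k),$$
where $h(x)=(1+s\ln(1-x))^+$ and $h(1)=0$. The function $h$ is nonincreasing, $h(0)=1$, and $\int_0^1h=\lambda(1/s)$. The loss is therefore at least $\frac1k\sum_{i=1}^kh(i/k)\ge\lambda(1/s)-1/k$. For the first claim, let $k\to\infty$. ∎

This completes the proof of Theorem III.2 and of (4).

### B. Inputs with Outages

The other two constructions share the following structure. Each user has jobs $p=1,\dots,K$, all of which arrive during the first $T_0$ slots. Job $p$ has deadline $T_0+1+K-p$. In a slot $t\le T_0$, the rate region is
$$0\le x_n\le\mathbf 1\{\text{user }n\text{ is on}\},\qquad\sum_nx_n\le N/\kappa, \tag{10}$$
where $N\ge\kappa$. After slot $T_0$, each user is off except in one *clearing slot*. In that slot it can receive rate $K$, regardless of the other users. All these regions have contention at most $\kappa$.

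Normally the clearing slot is $T_0+1$, and all the user's jobs can be completed in it. If it is delayed to $T_0+2+K-q$, then exactly the jobs $p\ge q$ expire before it. We call these jobs *stranded*.

Let $\Gamma$ be the reward that a schedule earns from stranded jobs. The prescient scheduler completes all other jobs in the clearing slots. Hence
$$P^*-P\ge\Gamma^*-\Gamma, \tag{11}$$
where $\Gamma^*$ is the reward from stranded jobs under any feasible prescient schedule.

**Lemma V.2.** On inputs with $N=\lceil\kappa\rceil$ users and contention at most $\kappa$, every online algorithm has loss at least $e^{-2-s/\kappa}/N$.

*Proof.* Take $T_0=1$, with all users on in slot $1$. Give job $p$ the weight $w_p=1/(p(p+1))$. Choose one user uniformly at random, and strand its jobs $p\ge q$, where $\Pr(q\le p)=w_K/w_p$.

A given user's job $p$ is stranded with probability $w_K/(Nw_p)$. The online algorithm sends at most $sN/\kappa$ in slot $1$, so $\mathbb E\Gamma\le w_Ks/\kappa$.

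The prescient scheduler sends job $q$ of the chosen user. Since $\Pr(q=p)=2p\,w_K$,
$$\mathbb E\Gamma^*=w_K\sum_{p=1}^K\frac2{p+1}=w_K(2H_{K+1}-2).$$
Also $P^*\le NK/(K+1)$. By (11), the loss is at least
$$\frac{2H_{K+1}-2-s/\kappa}{NK^2}.$$
Take $K=\lfloor e^{1+s/(2\kappa)}\rfloor$. Since $H_{K+1}\ge\ln(K+1)+1/2$, the numerator is at least $1$. ∎

*Lower bound in (3).* Let $\Lambda=1/(N(e^{s/N}-1))$, so that $\Lambda\le1/s$. If $s\le0.3N$, Lemma V.1 gives
$$\ell_N(s)\ge\frac1{3s}-\frac{0.3}s\ge\frac\Lambda{30}.$$
Otherwise, Lemma V.2 with $\kappa=N$ gives $\ell_N(s)\ge e^{-2}(1-e^{-0.3})\Lambda>\Lambda/30$. This completes the proof of Theorem III.4. ∎

The last construction handles the range in which $\kappa\varepsilon$ is of constant order. Jobs arrive steadily, and each is lighter and more urgent than those before it. The outage probabilities make all present jobs equally attractive to an online scheduler.

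**Lemma V.3.** For all $C>0$ and $\rho>0$,
$$\liminf_{\kappa\to\infty}\ \kappa\,\ell(\kappa,\rho\kappa)\ge\frac{\ln(1+C)-\rho}{C-\ln(1+C)} .$$

*Proof.* Put $\Omega=1+C$ and $\Delta=C-\ln\Omega$. We may assume $\rho<\ln\Omega$. Fix $\mu\in(0,1/\Delta)$ and a large $T_0$, and let $K=\lfloor CT_0\rfloor$. Job $p$ has weight $1/p$ and arrives in slot $\lceil p/C\rceil$. Thus it is present in slot $t\le T_0$ exactly when $p\le Ct$.

Each user independently suffers at most one outage. For integers $1\le h\le T_0$ and $1\le q\le Ch$, outage $(h,q)$ has probability
$$\frac{\mu}{\kappa\,h(h+1)}.$$
Under this outage, the user is on in slots $1,\dots,h$ and off in slots $h+1,\dots,T_0$, and its jobs $p\ge q$ are stranded. A user with no outage is on in all of the first $T_0$ slots. The total outage probability is $\eta\le\mu CH_{T_0}/\kappa$, which tends to $0$ as $\kappa\to\infty$.

*The online reward.* Condition on everything observed up to slot $t$, and consider a user that is on in that slot. Its job $p\le Ct$ is stranded with probability at most
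$$\frac1{1-\eta}\sum_{h\ge t}\frac{\mu p}{\kappa h(h+1)}\le\frac{\mu p}{(1-\eta)\kappa t}.$$
The job has weight $1/p$. By (10), the algorithm sends at most $\rho N$ in each slot. Therefore
$$\mathbb E\Gamma\le\frac{N\mu}{\kappa}\cdot\frac{\rho H_{T_0}}{1-\eta}. \tag{12}$$

*The prescient reward.* Let a user with outage $(h,q)$ *request* job $q+h-t$ in slot $t\le h$, provided that this job has arrived. The requested jobs are distinct and stranded.

Job $p\le Ct$ is requested in slot $t$ under the outages with $t\le h\le t+p-1$ and $q=p-h+t$. These have total probability at most
$$\frac\mu\kappa\Big(\frac1t-\frac1{t+p}\Big)=\frac\mu\kappa\cdot\frac{p}{t(t+p)}, \tag{13}$$
with equality when $t\le T_0/\Omega$. As $t\to\infty$, Riemann sums give
$$\sum_{p\le Ct}\frac{p}{t(t+p)}\to\int_0^C\frac{z\,dz}{1+z}=\Delta,\qquad\sum_{p\le Ct}\frac1{t+p}\to\ln\Omega .$$

Since $\mu\Delta<1$, there is a $t_1$, depending only on $C$ and $\mu$, such that in each slot $t\ge t_1$ a user makes a request with probability less than $1/\kappa$. Let $N\to\infty$. By the law of large numbers, with probability tending to $1$ there are at most $N/\kappa$ requests in each of the slots $t_1,\dots,T_0$. The prescient scheduler can then grant all of them. The reward per user is bounded, so (13) yields
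$$\liminf_{N\to\infty}\frac{\mathbb E\Gamma^*}{N}\ge\frac\mu\kappa\sum_{t_1\le t\le T_0/\Omega}\frac1t\sum_{p\le Ct}\frac1{t+p}=\frac\mu\kappa\,(\ln\Omega-o(1))\ln T_0 . \tag{14}$$
Here $o(1)$ tends to zero as $T_0\to\infty$ and does not depend on $\kappa$.

Finally, $P^*\le NH_K$, and $H_K=\ln T_0+O(1)$. Combine (11), (12) and (14). Let $N$, then $\kappa$, then $T_0$ tend to infinity. This gives
$$\liminf_{\kappa\to\infty}\kappa\,\ell(\kappa,\rho\kappa)\ge\mu(\ln\Omega-\rho).$$
Letting $\mu\uparrow1/\Delta$ proves the lemma. ∎

### C. Proof of the Main Theorem

Corollary IV.6 gives the upper bound, uniformly in $\kappa$. Suppose that the uniform lower bound fails. Then there are $\delta\in(0,1)$ and a sequence of pairs $(\kappa,\varepsilon)$, with $\varepsilon\to0$, such that
$$\ell(\kappa,s)\le\varepsilon\quad\text{for }s=(1-\delta)S(\kappa,\varepsilon).$$
Pass to a subsequence on which $\kappa\varepsilon$ converges in $[0,\infty]$.

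*Case 1: $\kappa\varepsilon\to\infty$.* Here $s\sim(1-\delta)/(2\varepsilon)$ and $1/\lfloor\kappa\rfloor=o(\varepsilon)$. Lemma V.1 with $\lfloor\kappa\rfloor$ users gives $\ell(\kappa,s)\ge(1-o(1))\,\varepsilon/(1-\delta)$.

*Case 2: $\kappa\varepsilon\to0$.* Here $s/\kappa\sim(1-\delta)\ln(1/(\kappa\varepsilon))$. Since $\lceil\kappa\rceil\le2\kappa$, Lemma V.2 gives $\ell(\kappa,s)\ge\varepsilon\,(\kappa\varepsilon)^{-\delta+o(1)}$.

*Case 3: $\kappa\varepsilon\to1/C$ with $0<C<\infty$.* Here $\kappa\to\infty$ and $s/\kappa\to(1-\delta)\rho_0$, where $\rho_0=(1+1/C)\ln(1+C)-1>0$. The bound in Lemma V.3 equals $1/C$ at $\rho=\rho_0$ and is strictly decreasing in $\rho$. Applying it with $\rho=(1-\delta/2)\rho_0$ gives $\liminf\kappa\,\ell(\kappa,s)>1/C$.

In each case $\ell(\kappa,s)>\varepsilon$ eventually, which is a contradiction. ∎

## VI. Stochastic Setting with Timely Throughput Constraints

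A guarantee on the total reward does not protect individual users. Following [1], we combine the online algorithm with the virtual queues of [16]. Fix $N$, and divide time into epochs of $D$ slots. The input may be any random process that is unaffected by the scheduler and has contention at most $\kappa$. Jobs may cross epoch boundaries.

**Assumption VI.1.**

1. Each job is active for at most $D$ slots. The sums of $Y_j$ and of $f_j(Y_j)$ over the jobs arriving in an epoch are bounded by a constant.
2. Some prescient schedule with bandwidth factor $1$ delivers amounts $b_n^*[k]$ to the jobs of user $n$ that arrive in epoch $k$, where
$$\mathbb E\big[b_n^*[k]\ \big|\ \text{input before epoch }k\big]\ge\delta_n\quad\text{for all }n,k.$$

Let $P^*[k]$ be that schedule's reward from the jobs arriving in epoch $k$. A stationary look-ahead policy that meets the targets $\delta_n$ on i.i.d. frames, as in [1], is one example of such a schedule.

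Fix a profile satisfying Theorem IV.2 and a parameter $V\ge1$. Let $b_n[k]$ be the amount that the online algorithm delivers to user $n$ during epoch $k$. Set $Q_n[1]=0$ and
$$Q_n[k+1]=\big(Q_n[k]+\delta_n/\gamma-b_n[k]\big)^+ . \tag{15}$$
Run LEDF without restarting it, and give a job arriving in epoch $k$ the modified reward $Vf_j(x)+Q_{U_j}[k]\,x$.

**Theorem VI.2.** Under Assumption VI.1, let $P_K$ be the original reward earned in the first $K$ epochs. Then
$$\mathbb EP_K\ge\frac1\gamma\sum_{k<K}\mathbb EP^*[k]-O(K/V),\qquad\frac1K\sum_{k\le K}\mathbb E\,b_n[k]\ge\frac{\delta_n}\gamma-O\big(\sqrt{V/K}\big)$$
for every user $n$. The implied constants do not depend on $K$ or $V$.

*Proof.* Theorem IV.2 holds on every sample path for the modified rewards. Apply it to the first $K$ epochs, and compare with the prescient schedule restricted to jobs arriving before epoch $K$. A job is served only in its arrival epoch or the next one, and each queue changes by $O(1)$ per epoch. Hence
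$$VP_K+\sum_{k\le K}\sum_nQ_n[k]b_n[k]+O(K)\ge\frac1\gamma\sum_{k<K}\Big(VP^*[k]+\sum_nQ_n[k]b_n^*[k]\Big).$$
Squaring (15) and summing gives
$$\frac12\sum_nQ_n[K+1]^2\le O(K)+\sum_{k\le K}\sum_nQ_n[k]\big(\delta_n/\gamma-b_n[k]\big).$$
The value $Q_n[k]$ is determined by the input before epoch $k$, and $Q_n[K]=O(K)$. Taking expectations and combining the two inequalities yields
$$\frac12\sum_n\mathbb E\,Q_n[K+1]^2\le O(K)+V\Big(\mathbb EP_K-\frac1\gamma\sum_{k<K}\mathbb EP^*[k]\Big).$$
The left side is nonnegative, which proves the reward bound. Since $P_K=O(K)$, we also obtain $\mathbb EQ_n[K+1]=O(\sqrt{VK})$. The throughput bound follows, because (15) implies $\sum_{k\le K}b_n[k]\ge K\delta_n/\gamma-Q_n[K+1]$. ∎

In particular, with the bandwidth factor (2), every user receives at least a $1-\varepsilon$ fraction of its target in the long run.

## VII. Conclusion and Future Work

We have determined, to leading order as $\varepsilon\to0$, the bandwidth needed for worst-case loss $\varepsilon$ in a downlink with contention $\kappa$. Deadline-oblivious scheduling is asymptotically optimal when the tolerated loss is much larger than $1/\kappa$. When the tolerated loss is much smaller, deadlines reduce the bandwidth factor from about $1/(2\varepsilon)$ to about $\kappa\ln(1/(\kappa\varepsilon))$. LEDF obtains this reduction using only the order of the deadlines within each user's queue.

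Two constants remain open. Lemma V.3 uses many more than $\kappa$ users, so it does not give the leading constant for exactly $N$ users when $N\varepsilon$ is of constant order. The constant in the $\Theta(1/N)$ gain at $s=1$ is also unknown. Jobs that earn a reward only on completion lie outside our model and call for different methods.
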